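# A short proof of the Bernstein–von Mises theorem for power posteriors via a common minorant

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Wang and Yu (2023) base their marginal likelihood estimators on a Bernstein–von Mises (BvM) theorem for power posteriors, which allows dependent data and misspecified models. This paper gives a short proof of that theorem in total variation. One truncated Gaussian function lies below both the power posterior and its normal approximation, and its integral is nearly one. This yields an explicit error bound without dominated convergence, local asymptotic normality or a convergence rate for any estimator. Their smoothness, moment, mixing and prior assumptions are unchanged. Their identification assumption lacks a factor $1/n$ as printed, and an example shows that the theorem is false without it. We prove the theorem with the factor restored, uniformly over powers $b\in[b_n,1]$ with $nb_n\to\infty$. Under the assumptions exactly as printed, we show that the conclusion for a fixed power holds if and only if the power posterior is consistent.

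*JEL classification:* C11, C12

*Keywords:* Bernstein–von Mises theorem; Power posteriors; Total variation; Minorization; Model misspecification

## 1. Introduction

Bayesian model comparison rests on marginal likelihoods, which are seldom available in closed form. The methods of Friel and Pettitt (2008) and Xie et al. (2011) compute them by sampling from a sequence of power posteriors, in which the likelihood enters with an exponent $b$. Li, Wang and Yu (2023, hereafter LWY) avoid this repeated sampling by stretching ordinary posterior draws by $b^{-1/2}$ and reweighting them. Their motivation is their Theorem 4.1, by which a power posterior is asymptotically normal with $1/b$ times the usual covariance matrix.

That theorem is the subject of this paper. The available proofs of such results involve several kinds of overhead. First, many establish the limit of the normalizing constant and then prove a second limit for the density. Second, those based on local asymptotic normality need a separate proof that the posterior concentrates at rate $\sqrt n$. Third, those based on dominated convergence need a pointwise limit, whereas LWY's conditions hold only in probability and do not require the average Hessian to converge.

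These steps can be dropped. If two probability densities both lie above a nonnegative function of integral $1-\eta$, their total variation distance is at most $\eta$. We write down such a function for the standardized power posterior and the standard normal density. The argument uses one Taylor expansion on one fixed ball, two Gaussian integrals and Markov's inequality. Its ingredients are classical and are credited in Section 2.

One correction to the statement is unavoidable. As printed, Assumption 7 of LWY requires the log-likelihood to fall only by an amount of order one away from the pseudo-true value. Section 5 shows that the theorem is false under that reading. The corresponding condition of Schervish (1995), whose treatment LWY cite, has an extra factor $1/n$. With this factor restored and LWY's other assumptions unchanged, we prove their conclusion for every $b\in(0,1]$. We also determine exactly when the conclusion holds under the printed assumptions. No lemma of LWY and no earlier BvM theorem is used.

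Section 2 reviews the theorem and earlier proofs. Section 3 presents the finite-sample bound, and Section 4 derives the limit theorems from it. Section 5 gives the counterexample, and Section 6 concludes. Proofs are in the appendix.

Throughout, $P_0$ is the law of the data, $\xrightarrow{p}$ is convergence in $P_0$-probability, and "w.p.a.1" means with $P_0$-probability approaching one. We write $\psi$ and $\Psi$ for the density and the law of $N(0,I_q)$, and $N_0(\delta)$ for the open ball of radius $\delta$ around $\theta^0$. The symbol $\|\cdot\|$ is the Euclidean norm and $\|\cdot\|_r$ is the $L_r(P_0)$ norm. For symmetric matrices, $A\preceq B$ means that $B-A$ is positive semidefinite.

## 2. Review of the BvM theorem for power posteriors

### 2.1. The statement

Let $\mathcal L_n(\theta)=\sum_{t=1}^n l_t(\theta)$ be the log-likelihood of data $\mathbf y$, where $\theta\in\Theta\subset\mathbb R^q$ and $l_t$ is the conditional log-likelihood of observation $t$. A superscript $(j)$ denotes the $j$th derivative. Let $\theta^0$ be the pseudo-true value and $p(\theta)$ a proper prior density. The power posterior is

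$$
p(\theta_b\mid\mathbf y,b)\propto e^{b\mathcal L_n(\theta_b)}p(\theta_b),\qquad \theta_b\in\Theta .
$$

Let $\widehat\theta$ maximize $\mathcal L_n$ over $\Theta$. Put $H_n=-\mathcal L_n^{(2)}(\widehat\theta)$ and $\Sigma_n=H_n^{-1}$, and let $\Lambda_n$ be the largest eigenvalue of $H_n$. Define

$$
z_{nb}=(bH_n)^{1/2}(\theta_b-\widehat\theta),\qquad
d_n(b)=\sup_B\left|\Pr(z_{nb}\in B\mid\mathbf y,b)-\Psi(B)\right|,
\tag{1}
$$

where $B$ ranges over the Borel subsets of $\mathbb R^q$. If $H_n$ is not positive definite, set $d_n(b)=1$.

LWY's conclusion is that $d_n(b)\xrightarrow{p}0$ for each fixed $b\in(0,1]$. They restrict $B$ to subsets of $A_{nb}=(bH_n)^{1/2}(\Theta-\widehat\theta)$. This gives the same supremum. By taking complements, the absolute value in (1) can be dropped, and intersecting $B$ with $A_{nb}$ can then only increase the difference.

### 2.2. Existing proofs

LWY reduce the theorem to a Laplace limit for the normalizing constant and an $L_1$ limit for the unnormalized density, their Eqs. (38) and (39). They defer both limits to an online supplement on account of length. We have not consulted that supplement. Their scheme follows the tradition of Walker (1969), Heyde and Johnstone (1979), Chen (1985) and Schervish (1995).

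The shortest earlier argument we know for generalized posteriors is that of Miller (2021, Theorem 4), which uses the generalized dominated convergence theorem. It takes as inputs a convergent sequence of centers, a convergent sequence of Hessians and a cubic bound on the Taylor remainder.

Avella Medina et al. (2022) adapt the argument of Kleijn and van der Vaart (2012) to power posteriors, assuming local asymptotic normality and $\sqrt n$-concentration. Ray et al. (2026) and Oliveira et al. (2026) use hypotheses of that type for vanishing powers and for power priors, respectively. Brunel (2026) treats log-concave posteriors by convexity, first finding the limit of the normalizing constant and then bounding the positive part of the difference of densities.

Finite-sample bounds are also known. Spokoiny (2013) and Panov and Spokoiny (2015) bracket the log-likelihood by quadratics on a shrinking neighborhood and control its complement separately. Katsevich (2023) and Kasprzak et al. (2025) obtain quantitative bounds with additional smoothness inputs and analytic tools.

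### 2.3. Discussion

Two of our ingredients are borrowed. The first is the bracketing of the log-likelihood between $1-\epsilon$ and $1+\epsilon$ times its quadratic approximation, as in Walker (1969) and Chen (1985). The second is the overlap bound for total variation, which is Doeblin's minorization idea (see Lindvall, 1992).

The simplification comes from two observations about how to combine them. First, the lower bracket for the posterior also lies below the normal density. An upper bound on the normalizing constant therefore finishes the proof, and no limit of densities or integrals is needed. Second, the fall in the likelihood outside the ball controls the tail of the normal approximation as well as that of the posterior. Hence there is no shrinking neighborhood and no intermediate region, and all we need to know about the location of $\widehat\theta$ is that it lies in the ball.

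## 3. New approach

In this section the data are fixed.

**Proposition 3.1.** *Let $\Theta$ be compact, let $N=N_0(\delta)\subset\Theta$, and let $p(\theta^0)>0$. Suppose that $\mathcal L_n$ is continuous on $\Theta$ and twice differentiable on $N$, and that $H_n$ is positive definite. Suppose that for some $\epsilon\in(0,1)$ and $\Delta>0$,*

- *(i) $(1-\epsilon)H_n\preceq-\mathcal L_n^{(2)}(\theta)\preceq(1+\epsilon)H_n$ on $N$;*
- *(ii) $1-\epsilon\le p(\theta)/p(\theta^0)\le1+\epsilon$ on $N$;*
- *(iii) $\mathcal L_n(\theta)\le\mathcal L_n(\theta^0)-\Delta$ on $\Theta\setminus N$.*

*Then, for every $b>0$,*

$$
d_n(b)\le(q+2)\epsilon+\frac{q}{2b\Delta}+\frac{(b\Lambda_n)^{q/2}e^{-b\Delta}}{p(\theta^0)}.
\tag{2}
$$

**Remark 3.1.** The three terms account for the local error, the normal tail and the posterior tail. The common minorant is a constant multiple of

$$
e^{-(1+\epsilon)\|z\|^2/2}\;\mathbf 1\{(1+\epsilon)\|z\|^2<2b\Delta\}.
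$$

Conditions (i)–(iii) do not involve $b$, so a single event serves for all powers.

## 4. Asymptotic properties

### 4.1. BvM for power posteriors

The assumptions of LWY are restated below with their numbering. Events involving $H_n$ or $\Sigma_n$ are understood to include the requirement that $H_n$ be positive definite, which the standardization in (1) presupposes.

**Assumption 1.** $\Theta$ is compact and has $\theta^0$ in its interior.

**Assumption 2.** The data are strongly mixing with $\alpha(m)=O(m^{-2r/(r-2)-\gamma})$ for some $r>2$ and $\gamma>0$.

**Assumption 3.** Almost surely, each $l_t$ has three derivatives on $\Theta$.

**Assumption 4.** For $j\le2$, $l_t^{(j)}$ is almost surely Lipschitz with a random constant $c_t^j$, where $\sup_tEc_t^j<\infty$ and $n^{-1}\sum_{t\le n}(c_t^j-Ec_t^j)\xrightarrow{p}0$.

**Assumption 5.** For $j\le2$, $\sup_\theta\|l_t^{(j)}(\theta)\|\le M_t$, where $\sup_tEM_t^{r+\gamma'}<\infty$ for some $\gamma'>0$.

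**Assumption 6.** Uniformly in $\theta$, $\{l_t^{(j)}(\theta)\}$ is $L_2$-near epoch dependent on the data (Gallant and White, 1988), with size $-1$ for $j=0,1$ and size $-1/2$ for $j=2$.

**Assumption 7 (as printed).** Let $\lambda_n=n/\Lambda_n$ be the smallest eigenvalue of $n\Sigma_n$. Whenever $N_0(\delta)\subset\Theta$, there is $K(\delta)>0$ such that, w.p.a.1,

$$
\sup_{\theta\in\Theta\setminus N_0(\delta)}\lambda_n\left[\mathcal L_n(\theta)-\mathcal L_n(\theta^0)\right]<-K(\delta).
\tag{3}
$$

**Assumption 8.** For each $\epsilon>0$ there is $\delta(\epsilon)>0$ such that, w.p.a.1, $(1-\epsilon)H_n\preceq-\mathcal L_n^{(2)}(\theta)\preceq(1+\epsilon)H_n$ throughout $N_0(\delta(\epsilon))$.

**Assumption 9.** The eigenvalues of $E[-n^{-1}\mathcal L_n^{(2)}(\theta^0)]$ are bounded below by a positive constant that does not depend on $n$.

**Assumption 10.** The prior density is continuous on $\Theta$, with $0<p(\theta^0)<\infty$.

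Assumption 8 is LWY's bound on $I_q+\Sigma_n^{1/2}\mathcal L_n^{(2)}(\theta)\Sigma_n^{1/2}$, written as a matrix inequality. The factor missing from (3) can be restored in two natural ways, and we cover both.

**Assumption 7a.** Assumption 7 holds with $\lambda_n/n=1/\Lambda_n$, the smallest eigenvalue of $\Sigma_n$, in place of $\lambda_n$. This is the form in Schervish (1995, Section 7.4.2).

**Assumption 7b.** Assumption 7 holds with $1/n$ in place of $\lambda_n$. This is the usual separation condition for the average log-likelihood.

**Theorem 4.1.** *Suppose that Assumptions 1–6 and 8–10 hold, together with either Assumption 7a or Assumption 7b. Then $d_n(b)\xrightarrow{p}0$ for every fixed $b\in(0,1]$. More generally, for any constants $b_n\in(0,1]$ with $nb_n\to\infty$,*

$$
\sup_{b\in[b_n,1]}d_n(b)\xrightarrow{p}0 .
$$

**Remark 4.1.** The proof uses neither Assumption 4 nor third derivatives. Under Assumption 7b it does not use Assumptions 2, 6 and 9 either, and needs no law of large numbers. Under Assumption 7a those three assumptions serve only to show that $H_n$ grows at least linearly in $n$.

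**Remark 4.2.** Footnote 6 of LWY announces an extension to powers with $nb$ of polynomial order, which Theorem 4.1 covers. The threshold $nb_n\to\infty$ was identified under other assumptions by Ray et al. (2026). It is necessary here too. Taking $B=A_{nb}$ gives $d_n(b)\ge\Pr(\chi_q^2>b\Lambda_n\operatorname{diam}(\Theta)^2\mid\mathbf y)$, and $\Lambda_n=O_p(n)$ by Assumption 5. So $d_n(b_n)$ cannot tend to zero in probability when $nb_n$ stays bounded.

### 4.2. The identification condition as printed

The same minorant shows exactly what the printed assumptions leave out.

**Theorem 4.2.** *Suppose that Assumptions 1–10 hold, with Assumption 7 as printed, and fix $b\in(0,1]$. Then $d_n(b)\xrightarrow{p}0$ if and only if*

$$
\Pr(\theta_b\in N_0(\delta)\mid\mathbf y,b)\xrightarrow{p}1\qquad\text{for every }\delta>0.
\tag{4}
$$

## 5. Example

This section gives a correctly specified model that satisfies Assumptions 1–10 as printed, but for which $d_n(b)\xrightarrow{p}1$ for every fixed $b\in(0,1]$.

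Take $\Theta=[-1,1]$ with the uniform prior. Let $f$ be a smooth function with $f(\theta)=\theta$ for $|\theta|\le1/4$ and $f(\theta)=0$ for $\theta\ge1/2$. Observe $y_t=(u_t,v_t)$, with all coordinates independent and

$$
u_t\sim N(f(\theta),1),\qquad v_t\sim N(\theta/\sqrt{2t},1).
$$

The data are generated at $\theta^0=0$, which is the unique Kullback–Leibler minimizer. Write

$$
S_n=\sum_{t\le n}u_t,\qquad T_n=\sum_{t\le n}\frac{v_t}{\sqrt{2t}},\qquad s_n=\sum_{t\le n}\frac1{2t}=\tfrac12\ln n+O(1).
$$

Then $S_n\sim N(0,n)$, $T_n\sim N(0,s_n)$, and

$$
\mathcal L_n(\theta)-\mathcal L_n(0)=S_nf(\theta)-\tfrac n2f(\theta)^2+T_n\theta-\tfrac{s_n}2\theta^2 .
\tag{5}
$$

**The assumptions hold.** The $y_t$ are independent and identically distributed under $P_0$, and $l_t$ depends on $y_t$ alone. Both $l_t$ and its first three derivatives are bounded in absolute value by a fixed multiple of $1+u_t^2+v_t^2$. This gives Assumptions 1–6, and Assumption 10 is immediate.

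By (5), for every $\delta\in(0,1]$,

$$
\sup_{\delta\le|\theta|\le1}\left[\mathcal L_n(\theta)-\mathcal L_n(0)\right]\le\frac{S_n^2}{2n}+|T_n|-\frac{s_n\delta^2}2\xrightarrow{p}-\infty .
\tag{6}
$$

Thus $\widehat\theta\xrightarrow{p}0$. On $J=(-1/4,1/4)$ the second derivative of $\mathcal L_n$ is the constant $-(n+s_n)$, so Assumptions 8 and 9 hold and $\lambda_n\xrightarrow{p}1$. Together with (6), this gives the printed Assumption 7 with $K(\delta)=1$.

**The conclusion fails.** Completing the squares in (5) gives

$$
\int_Je^{b[\mathcal L_n(\theta)-\mathcal L_n(0)]}d\theta\le\exp\left(\frac{S_n^2}{2n}+\frac{T_n^2}{2s_n}\right)\sqrt{\frac{2\pi}{bn}}=O_p(n^{-1/2}).
$$

Since $f$ vanishes on $[1/2,1]$,

$$
\int_{1/2}^1e^{b[\mathcal L_n(\theta)-\mathcal L_n(0)]}d\theta\ge\tfrac12e^{-|T_n|-s_n/2}=n^{-1/4+o_p(1)} .
$$

The power posterior probability of $J$ therefore tends to zero. Its probability under $N(\widehat\theta,\Sigma_n/b)$ tends to one. Hence $d_n(b)\xrightarrow{p}1$.

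## 6. Concluding remarks

Once its identification condition is correctly scaled, the BvM theorem of LWY follows from the single deterministic inequality (2). The inequality holds for all powers at once, so uniformity in $b$ requires no further argument. Its constants were chosen for brevity, and no claim is made about optimal rates or optimal dependence on $q$. LWY's Theorems 4.2 and 4.3 concern Monte Carlo error at a fixed sample size and are not treated here.

## Appendix A

### A.1. Proof of Proposition 3.1

Change variables to $z=(bH_n)^{1/2}(\theta-\widehat\theta)$, and let $V$ be the image of $N$. On $A_{nb}$ put

$$
D(z)=b\left[\mathcal L_n(\widehat\theta)-\mathcal L_n(\theta)\right],\qquad h(z)=(2\pi)^{-q/2}e^{-D(z)}\frac{p(\theta)}{p(\theta^0)},
$$

and put $h=0$ elsewhere. The density of $z_{nb}$ is $h/\int h$.

*Step 1: the bracket.* By (iii), $\widehat\theta\in N$, so $\mathcal L_n^{(1)}(\widehat\theta)=0$. Taylor's theorem and (i) give

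$$
\tfrac{1-\epsilon}2\|z\|^2\le D(z)\le\tfrac{1+\epsilon}2\|z\|^2
\tag{7}
$$

on $V$, and by continuity on its closure. By (iii) again, $D\ge b\Delta$ on $A_{nb}\setminus V$, a set that includes the boundary of $V$. The ball

$$
C=\{z:(1+\epsilon)\|z\|^2<2b\Delta\}
$$

therefore misses that boundary. It is connected and contains $0\in V$, so $C\subset V$.

*Step 2: two integrals.* Define

$$
g(z)=(1-\epsilon)\,\psi(\sqrt{1+\epsilon}\,z)\,\mathbf 1_C(z),\qquad
\rho_-=\frac{1-\epsilon}{(1+\epsilon)^{q/2}}\le1,\qquad
\rho_+=\frac{1+\epsilon}{(1-\epsilon)^{q/2}}\ge1 .
$$

Clearly $g\le\psi$, and $g\le h$ by (7) and (ii). Markov's inequality gives

$$
\int g=\rho_-\Pr(\chi_q^2<2b\Delta)\ge\rho_--\kappa,\qquad \kappa:=\frac q{2b\Delta}.
$$

On $V$ we have $h(z)\le(1+\epsilon)\psi(\sqrt{1-\epsilon}\,z)$, and the right side integrates to $\rho_+$ over $\mathbb R^q$. Off $V$ we use $D\ge b\Delta$, $\det(bH_n)^{1/2}\le(b\Lambda_n)^{q/2}$ and $\int p=1$. Hence

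$$
\int h\le W:=\rho_++\tau,\qquad \tau:=\frac{(b\Lambda_n)^{q/2}e^{-b\Delta}}{p(\theta^0)} .
$$

*Step 3: the overlap.* Since $W\ge\int h$ and $W\ge1$, both $h/\int h$ and $\psi$ lie above $g/W$. So the probability of any Borel set $B$ under either density lies between $\int_Bg/W$ and $\int_Bg/W+1-\int g/W$. Therefore

$$
d_n(b)\le\frac{W-\int g}{W}\le\frac{\rho_+-\rho_-}{\rho_+}+\kappa+\tau .
$$

By Bernoulli's inequality, the first term on the right is

$$
1-\left(\frac{1-\epsilon}{1+\epsilon}\right)^{1+q/2}\le(q+2)\epsilon. \qquad\blacksquare
$$

### A.2. A lemma

The following routine fact is not needed for Theorem 4.1 under Assumption 7b. Its proof uses the standard approximation argument for near epoch dependent sequences (see Andrews, 1988).

**Lemma A.1.** *Under Assumptions 1–3, 5, 6, 8 and 9, there is $c>0$ such that $H_n\succeq cnI_q$ w.p.a.1.*

*Proof.* We use Davydov's inequality (Hall and Heyde, 1980, Corollary A.2): if $r>2$ and $X,Y$ are measurable with respect to $\sigma$-fields with strong mixing coefficient $\alpha$, then $|\operatorname{Cov}(X,Y)|\le8\alpha^{1-2/r}\|X\|_r\|Y\|_r$.

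Let $X_t$ be a fixed entry of $l_t^{(2)}(\theta^0)$, and let $X_{t,m}=E(X_t\mid y_s,\ |s-t|\le m)$. Assumption 6 gives $\nu_m:=\sup_t\|X_t-X_{t,m}\|_2\to0$. Assumption 5 gives $\|X_{t,m}\|_r\le R$ for a constant $R$.

For fixed $m$, the covariances of $X_{s,m}$ and $X_{t,m}$ are at most $R^2$ in absolute value, and at most $8R^2\alpha(|s-t|-2m)^{1-2/r}$ when $|s-t|>2m$. So the variance of $n^{-1}\sum_tX_{t,m}$ tends to zero. The standard deviation of $n^{-1}\sum_tX_t$ thus has limit superior at most $\nu_m$ for every $m$, and so tends to zero.

Applying this to every entry and using Assumption 9, we get $-\mathcal L_n^{(2)}(\theta^0)\succeq2cnI_q$ w.p.a.1 for some $c>0$. Assumption 8 with $\epsilon=1$ gives $2H_n\succeq-\mathcal L_n^{(2)}(\theta^0)$ w.p.a.1. $\blacksquare$

### A.3. Proof of Theorem 4.1

Fix $\epsilon\in(0,1)$. By Assumptions 1 and 10, choose $\delta\le\delta(\epsilon)$ so small that $N=N_0(\delta)\subset\Theta$ and (ii) holds. Assumption 3 supplies the required smoothness, and Assumption 8 gives (i) w.p.a.1. Condition (iii) holds w.p.a.1 with $\Delta=K\Lambda_n$ under Assumption 7a, and with $\Delta=Kn$ under Assumption 7b, where $K=K(\delta)$.

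In either case, w.p.a.1, inequality (2) holds for all $b>0$ and reads

$$
d_n(b)\le(q+2)\epsilon+\frac q{2b\Delta}+\left(\frac{\Lambda_n}{\Delta}\right)^{q/2}\frac{(b\Delta)^{q/2}e^{-b\Delta}}{p(\theta^0)} .
$$

Under Assumption 7a, $\Lambda_n/\Delta=1/K$, and $b_n\Delta\xrightarrow{p}\infty$ by Lemma A.1. Under Assumption 7b, $b_n\Delta\to\infty$, and $\Lambda_n/\Delta\le(Kn)^{-1}\sum_tM_t=O_p(1)$ by Assumption 5 and Markov's inequality.

In both cases the last two terms tend to zero in probability, uniformly over $b\ge b_n$. Since $\epsilon$ was arbitrary, the uniform statement follows. Taking $b_n=b$ gives the statement for a fixed power. $\blacksquare$

### A.4. Proof of Theorem 4.2

By (3), $\widehat\theta\xrightarrow{p}\theta^0$. By Lemma A.1, $\Sigma_n\xrightarrow{p}0$. So $N(\widehat\theta,\Sigma_n/b)$ gives each $N_0(\delta)$ a probability tending to one, and $d_n(b)\xrightarrow{p}0$ implies (4).

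Conversely, assume (4). Fix $\epsilon$, choose $N$ as in Section A.3, and let $V$ be its image. Then $\Psi(V)\xrightarrow{p}1$. Also, w.p.a.1, $\widehat\theta\in N$ and (i) holds, so (7) holds on $V$.

Repeat Steps 2 and 3 of Section A.1 with $h\mathbf 1_V$ in place of $h$ and $V$ in place of $C$. Now we may take $\tau=0$. Since $V$ is convex and contains $0$,

$$
\int g=\rho_-\Psi(\sqrt{1+\epsilon}\,V)\ge\rho_-\Psi(V),
$$

so we may take $\kappa=1-\Psi(V)$. This bounds the distance between $\Psi$ and the law of $z_{nb}$ conditioned on $V$. Conditioning moves a law by at most the discarded mass in total variation. Hence, w.p.a.1,

$$
d_n(b)\le(q+2)\epsilon+1-\Psi(V)+\Pr(\theta_b\notin N\mid\mathbf y,b)=(q+2)\epsilon+o_p(1).
$$

Since $\epsilon$ was arbitrary, $d_n(b)\xrightarrow{p}0$. $\blacksquare$
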